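# Time-Consistent Minimum-Variance Portfolio Selection with Only Risky Assets Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

With a risk-free asset, the time-consistent mean-variance portfolio is obtained from a conditional expectation. With only risky assets and deterministic parameters, it is obtained from one Abel equation. We show that no efficient general procedure exists when all assets are risky and the parameters are random. We construct continuous-time markets with $p$ risky assets and identity covariance matrix, whose expected returns depend on $n$ observed binary signals and stay within $O(1/p)$ of deterministic values. For all large even $p$, each of these markets has exactly one time-consistent global minimum-variance strategy among the regular Markov feedback strategies that are proportional to wealth. At time zero, this strategy holds at least half of wealth long, or at least half of wealth short, in the first asset. Deciding which is PSPACE-hard. Unconditionally, it requires $2^{\Omega(n)}$ evaluations of the model, or $2^{\Omega(n)}$ independent market histories, in the worst case. In the same markets the myopic portfolio is equally weighted, and the initial pre-commitment weights can be computed to within $\varepsilon+e^{-p}$ from $n^{O(\log(1/\varepsilon))}$ evaluations. The proof shows that backward induction among the investor's future selves can evaluate arbitrary Boolean formulas.

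*JEL Classification:* C61, C63, C73, G11

*Key words:* Time-consistent strategy; Global minimum-variance strategy; Abel differential equation; Intertemporal hedging; Curse of dimensionality; PSPACE-hardness

## 1. Introduction

The mean-variance (MV) criterion of Markowitz (1952) has three standard dynamic versions. A myopic investor optimizes one instant at a time. A pre-commitment investor optimizes once, at time zero; see Li and Ng (2000), Zhou and Li (2000) and, for markets with only risky assets, Yao et al. (2014). A time-consistent investor plays a subgame perfect equilibrium against her future selves; see Basak and Chabakauri (2010) and Björk et al. (2017).

Tractability is a large part of the appeal of the third version. When a risk-free asset is traded, Basak and Chabakauri (2010) express the intertemporal hedging demand through one conditional expectation, which can be simulated however many state variables there are. Czichowsky (2013) extends this linear structure to semimartingale markets. Wang (2018) allows a random interest rate and arrives at coupled backward Riccati equations. He solves them in a complete market, where they reduce to a linear equation.

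Pun (2018) removes the risk-free asset. For deterministic parameters he reduces the problem to an Abel differential equation and obtains the time-consistent global minimum-variance (GMV) strategy; Lam et al. (2019) treat discrete time. Pun then asks how the three dynamic portfolios are related, and what the curse of dimensionality does to them. He argues that time consistency shields the investor from estimation errors and that, with many assets, the time-consistent strategy is nearly myopic.

The usual reason for discarding the risk-free asset is that investment opportunities are random. One would therefore like to know whether the time-consistent portfolio can still be computed, or estimated, when all assets are risky and the parameters depend on many state variables. We prove that in general it cannot, even to the extent of deciding between a long and a short position.

We make three contributions. All concern the GMV criterion and regular Markov feedback strategies proportional to wealth (Definition 2.1), a class that contains Pun's solution.

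First, we construct markets with $p$ assets, for any large even $p$, in which the unique equilibrium evaluates a given quantified Boolean formula (Theorem 4.1). The covariance matrix is the identity, there are no trading constraints, and the drifts are within $O(1/p)$ of deterministic ones. It follows that approximating the initial portfolio is PSPACE-hard.

Second, we obtain lower bounds that need no complexity assumption (Corollary 4.1). With $n$ signals, changing the drifts by $O(1/p)$ on an event of probability $2^{-\Omega(n)}$ can move an initial portfolio weight from below $-1/2$ to above $1/2$. Hence exponentially many model evaluations, or independent histories, are needed.

Third, we locate the source of the difficulty. In the same markets, the pre-commitment GMV portfolio can be approximated to any fixed accuracy above $e^{-p}$ with polynomially many evaluations (Proposition 4.3). If a risk-free asset is added, the time-consistent MV portfolio is a plain average (Section 4.4). It is the combination of time consistency with the absence of a risk-free asset that is intractable.

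Earlier hardness results that we know of concern global optimization. Mannor and Tsitsiklis (2011) prove NP-hardness of pre-commitment MV problems in Markov decision processes. Papadimitriou (1985) and Dyer and Stougie (2006) prove PSPACE-hardness for general multistage stochastic problems. Here the global problem is easy, each self minimizes an unconstrained convex quadratic, and the hardness comes from the interaction of the selves. Wu (2026) studies a different amplification effect, in entropy-regularized equilibria at low temperature. Two ideas in our proof are borrowed. Reading a quadratic backward system through its geodesics goes back to the theory of martingales on manifolds; see Darling (1995) and Xing and Žitković (2018). Restoring signal levels after each imperfect gate is due to von Neumann (1956).

Section 2 sets up the market and the game. Section 3 solves the equilibrium equations one period at a time. Section 4 builds logical gates, proves the main theorem and compares the three portfolios. Section 5 concludes, and Appendix A contains the longer proofs.

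## 2. Game-Theoretic Formulation of the Minimum-Variance Problem

### 2.1. The Model

Let $p$ and $n$ be positive even integers. Let $B=(B_1,\dots,B_p)^\top$ and $B_0$ be independent standard Brownian motions generating the filtration. The horizon is $T=3$. Put $t_0=0$ and $t_k=1+(k-1)/(n-1)$ for $k=1,\dots,n$. We call $[t_{k-1},t_k)$ *period $k$* and $[2,3]$ the *final period*.

Let $\mathbf e=(1,-1,0,\dots,0)^\top/\sqrt2$. In period $k$ the investor watches the news process
$$
Y(t)=\begin{cases}\mathbf e^\top(B(t)-B(t_{k-1})),&k\text{ odd},\\ B_0(t)-B_0(t_{k-1}),&k\text{ even},\end{cases}
$$
and records the signal $\xi_k=\operatorname{sign}Y(t_k-)$. Thus $\xi=(\xi_1,\dots,\xi_n)$ is uniform on $\{\pm1\}^n$.

A market is specified by a function $b:\{\pm1\}^n\to(0,\infty)$. The only traded assets are
$$
\frac{dS_i(t)}{S_i(t)}=\mu_i(t)\,dt+dB_i(t),\qquad \mu_i(t)=(-1)^i\sqrt{b(\xi)/p}\;1_{\{t\ge2\}},\qquad i=1,\dots,p. \tag{1}
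$$
News can be hedged in odd periods but not in even periods. In the final period, (1) is a constant-parameter market of Pun (2018). His three statistics are then $a=1/p$, $b=b(\xi)$ and $c=0$. We write $a=1/p$ throughout.

An investor with wealth $X$ holds the amounts $X\mathbf 1/p+v$, where $\mathbf 1^\top v=0$. Her wealth satisfies
$$
dX=v^\top\mu\,dt+v^\top dB+X\,d\bar B,\qquad \bar B=\mathbf 1^\top B/p. \tag{2}
$$
The process $\bar B$ has variance rate $a$ and is orthogonal to $\int v^\top dB$ and to the news.

### 2.2. The Equilibrium Strategy

In period $k$ the market state is $(\xi_1,\dots,\xi_{k-1},y)$, where $y$ is the current value of $Y$. In the final period it is $\xi$. We suppress the past signals in the notation.

**Definition 2.1.** A *proportional feedback strategy* has the form $v=Xh$, where $h$ is a function of time and the market state with $\mathbf 1^\top h=0$. We require that $h$ be continuous in $(t,y)$ within each period and that $\int|h|^2dt<\infty$ almost surely from every initial state. Define $M(t,y)$ and $N(t,y)$ by
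$$
\mathbb E_t[X(T)]=MX(t),\qquad \mathbb E_t[X(T)^2]=NX(t)^2 .
$$
The strategy is *regular* if $M$ and $N$ are bounded, bounded away from zero, and $C^{1,2}$ within each period.

**Definition 2.2.** Fix a time $t<T$, a wealth $x$, a market state and a vector $\hat v$ with $\mathbf 1^\top\hat v=0$. Let $X^\delta$ be the wealth obtained by using $\hat v$ on $[t,t+\delta)$ and $h$ afterwards. A regular strategy $h$ is a *time-consistent GMV strategy* if, for all such choices,
$$
\liminf_{\delta\downarrow0}\frac{\operatorname{Var}_t(X^\delta(T))-\operatorname{Var}_t(X(T))}{\delta}\ge0 .
$$

This is the equilibrium notion of Björk et al. (2017) and Pun (2018), with zero risk tolerance. Write $\mathcal G=\partial_t+\frac12\partial_{yy}$, and let $1_{\rm odd}$ be the indicator of the odd periods before time 2.

**Proposition 2.1.** *A regular strategy is time-consistent if and only if*
$$
h=-\Big(1-\frac{M^2}{N}\Big)\mu+1_{\rm odd}\,w\,\mathbf e,\qquad w:=-\frac{N_y-MM_y}{N}. \tag{3}
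$$

*Proof.* Let $\mathcal A^v$ be the generator under the holding $v$. Then
$$
\begin{aligned}
\mathcal A^v(Mx)&=x\,\mathcal GM+v^\top(M\mu+1_{\rm odd}M_y\mathbf e),\\
\mathcal A^v(Nx^2)&=x^2(\mathcal GN+aN)+N|v|^2+2xv^\top(N\mu+1_{\rm odd}N_y\mathbf e).
\end{aligned}
$$
Both vanish at $v=xh$, since $MX$ and $NX^2$ are martingales under $h$. The limit in Definition 2.2 equals $\mathcal A^{\hat v}(Nx^2)-2Mx\,\mathcal A^{\hat v}(Mx)$. Localization is harmless here: $M$ and $N$ are bounded, $X^\delta$ has all moments on $[t,t+\delta]$, and the probability of leaving a fixed neighbourhood by time $t+\delta$ is smaller than any power of $\delta$.

The limit is a strictly convex quadratic in $\hat v$ that vanishes at $xh$. It is nonnegative everywhere exactly when $xh$ is its minimizer, which is (3). $\square$

*Remark.* For the criterion $\lambda\mathbb E_t-\operatorname{Var}_t$, consider an affine equilibrium $v=xh+f$ with $h$ regular, whose two conditional moments have bounded $C^{1,2}$ coefficients. The same calculation adds only terms free of $x$ to the first-order condition, so $h$ again satisfies (3). Our results therefore apply to the slope of any such MV equilibrium. We prove existence only for $\lambda=0$.

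## 3. Time-Consistent Minimum-Variance Strategies

### 3.1. Solution to the Extended HJB System

By Proposition 2.1, in an odd period the equilibrium moments solve
$$
\mathcal GM+wM_y=0,\qquad \mathcal GN+2wN_y+(w^2+a)N=0, \tag{4}
$$
with $w$ as in (3). In an even period they solve (4) with $w$ replaced by zero. In the final period, put $r=1-M^2/N$ and $\tau=T-t$. Then
$$
\frac{dr}{d\tau}=(1-r)(a+br^2),\qquad \frac{dM}{d\tau}=-brM,\qquad r(0)=0,\quad M(0)=1. \tag{5}
$$
The first equation is the Abel equation of Pun (2018), with $r=1-1/e_2$ in his notation.

We use the coordinates
$$
U=N-M^2,\qquad H=U/M,\qquad R=M+H=N/M,\qquad Z=(M,H)\in\mathcal D:=(0,\infty)^2 .
$$
Thus $U$ is the conditional variance per unit of squared wealth. Substituting $N=MR$ turns the odd-period system into
$$
\mathcal GM=M_y\Big(\frac{M_y}M+\frac{H_y}R\Big),\qquad \mathcal GH=\frac{H_yR_y}{R}-aR,\qquad w=-\frac{M_y}M-\frac{H_y}R. \tag{6}
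$$
In both odd and even periods, multiplying $Z$ by a positive constant preserves solutions and leaves the strategy unchanged.

A *solution in period $k$ with data $(Z_0,Z_1)\in\mathcal D^2$* is a $C^{1,2}$ solution $(M,N)$ of that period's equations, bounded and bounded away from zero, with the following terminal behaviour. From every starting point, $Z(t,Y(t))$ tends almost surely, as $t\uparrow t_k$, to $Z_0$ on $\{\xi_k=-1\}$ and to $Z_1$ on $\{\xi_k=1\}$. Its *starting value* is $Z(t_{k-1},0)$. We denote the length of the period by $\Delta\le1$.

**Proposition 3.1.**

1. *Through (3), time-consistent GMV strategies correspond one-to-one to families of solutions, one for each period and history, whose data are the starting values of the next period and which end with (5).*
2. *In an even period there is exactly one solution. Its starting value has*
$$
M=\tfrac12(M_0+M_1),\qquad N=\tfrac12e^{a\Delta}(N_0+N_1). \tag{7}
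$$
3. *The conclusion of part 2 also holds in an odd period when $Z_0=Z_1$.*

### 3.2. Analysis of the Abel Differential Equations

We begin with the final period. A bounded range of values of $b$ produces any prescribed finite set of values of $r$.

**Proposition 3.2.** *Fix $r_1,\dots,r_J\in(0,1)$. There is a constant $C_0$ such that, for all large $p$, there exist $b_1,\dots,b_J\in(2p,3p)$ with $|b_i-b_j|\le C_0$ and the following property. For $b=b_j$, the solution of (5) at time $2$ satisfies $H/R=r_j$, and $pH\to2/\pi$ as $p\to\infty$.*

*Remark.* Here $a/b\to0$ while $e_2-1$ stays of order one, contrary to the bound $e_2-1\le\sqrt{a/b}$ in Proposition 4.2 of the accepted manuscript of Pun (2018). That bound rests on a sign slip: the implicit solution should read $l(e_2)=l(1)+(T-t)$. Indeed, his equation (14) gives $e_2\ge e^{a(T-t)}$. His formula for the strategy is unaffected.

We turn to odd periods with unequal data. Call $(Z_0,Z_1)$ *opposed* if $(M_1-M_0)(H_1-H_0)<0$. For such data the solution stays close to a curve from $Z_0$ to $Z_1$, parametrized by the conditional probability of $\{\xi_k=1\}$. Primes denote derivatives in this parameter $s$, and $A=1/M$.

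**Proposition 3.3.**

1. *For each opposed pair there is a smooth curve $\gamma=(M,H):[0,1]\to\mathcal D$ from $Z_0$ to $Z_1$, with $M'H'<0$, such that for some constant $\kappa$*
$$
H'=\kappa R^2,\qquad A''/A'=2H'/R. \tag{8}
$$
2. *For each compact set of opposed pairs there are $a_0>0$ and $C$ such that, for $a\le a_0$ and $\Delta\le1$, an odd period with data in this set has exactly one solution. At $(t_{k-1},0)$ it satisfies*
$$
|Z-\gamma(\tfrac12)|+\big|\sqrt\Delta\,Z_y-\gamma'(\tfrac12)/\sqrt{2\pi}\big|\le Ca. \tag{9}
$$

Along $\gamma$, the slope $\omega=dH/dM$, as a function of $\varrho=H/M$, solves a second Abel equation:
$$
(\omega-\varrho)\frac{d\omega}{d\varrho}=-\frac{2\varrho\,\omega}{1+\varrho}.
$$
We need only three limits of its solutions.

**Proposition 3.4.** *Consider a sequence of opposed pairs in which $H_0$ and $H_1$ converge to distinct positive limits.*

1. *If $M_0$ converges to a positive limit and $M_1\to\infty$, then $\gamma(\frac12)-(2M_0,H_0)\to0$.*
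2. *If $M_0$ converges to a positive limit and $M_1\to0$, then*
$$
\frac1{H(\frac12)}-\frac12\Big(\frac1{H_0}+\frac1{H_1}\Big)\to0,\qquad \frac{M(\frac12)}{M_1H_1}-\Big(\frac1{H_0}+\frac1{H_1}\Big)\to0 .
$$
3. *If $M_0,M_1\to\infty$ with $M_0/M_1$ and $M_1/M_0$ bounded, then*
$$
-\Big(\frac{M'}M+\frac{H'}R\Big)(\tfrac12)-\frac{2(M_0-M_1)}{M_0+M_1}\to0 .
$$

Since these limits hold along arbitrary sequences, they are locally uniform in the quantities that stay bounded.

## 4. Properties of Time-Consistent Minimum-Variance Strategies

### 4.1. Logical Properties

Group the periods into *rounds* $(2j-1,2j)$. By a *tree* we mean a finite binary tree whose internal nodes are marked odd or even, and whose leaves carry variables or constants in $\mathcal D$.

The signals select a path in a tree. At an internal node of depth $j-1$, the path follows $\xi_{2j-1}$ if the node is odd and $\xi_{2j}$ if it is even, with $-1$ leading to the first child. The other signal of the round is ignored.

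Suppose that each leaf is given a value of $Z$, attached to the end of the round in which it is reached. Backward induction then assigns values to the other nodes. By Proposition 3.1, a period whose signal is ignored only multiplies $N$ by $e^{a\Delta}$.

An *$\eta$-evaluation* of a tree is this backward induction with any $a\le\eta$, any period lengths at most one, and each constant leaf moved by at most $\eta$. It is *well defined* if every period has exactly one solution.

**Definition 4.1.** A continuous map $F:\mathcal D^k\to\mathcal D$ is *realizable* if the following holds for every compact $\mathcal K\subset\mathcal D^k$ and every $\varepsilon>0$. There are $\eta>0$ and a tree, with each variable on exactly one leaf, all of whose $\eta$-evaluations at inputs in $\mathcal K$ are well defined and have root value within $\varepsilon$ of the value of $F$.

Constants are realizable. So is the map that averages $(M,N)$ over two inputs, by (7). Realizable maps are closed under locally uniform limits. They are also closed under substitution with disjoint sets of variables: approximate the outer map on a compact neighbourhood of the relevant range, and then use its uniform continuity to choose the accuracy of the inner map.

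Information will be carried by the ratio of conditional mean to conditional variance,
$$
\nu(Z)=M/U=1/H .
$$
For $\nu,\Lambda>0$, let $\langle\nu\rangle_\Lambda=(\Lambda\nu,1/\nu)$ be the point of $\mathcal D$ with ratio $\nu$ and variance $U=\Lambda$.

The next result is the key step. Hedgeable news can reset the variance to any level, however high or low, while only halving the ratio.

**Proposition 4.1.** *For every $\Lambda>0$, the map $Z\mapsto\langle\nu(Z)/2\rangle_\Lambda$ is realizable.*

*Proof.* Consider an odd node whose first child is the variable and whose second child is a constant $(M_1,H_1)$.

First take $H_1$ below all values of $H$ on $\mathcal K$. Choose $M_1$ large by Proposition 3.4(1), and then $\eta$ small by Proposition 3.3. This shows that $(M,H)\mapsto(2M,H)$ is realizable. Hence so is $(M,H)\mapsto(2^jM,H)$ for every $j$.

Next take $H_1$ above all values of $H$ on $\mathcal K$, put $M_1=2^{-j-1}\Lambda/H_1$, and apply $(M,H)\mapsto(2^jM,H)$ to $\gamma(\frac12)$. By Proposition 3.4(2), the result converges as $j\to\infty$, uniformly on $\mathcal K$, to
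$$
\big\langle(\nu(Z)+1/H_1)/2\big\rangle_\Lambda .
$$
Choose $H_1$ large, then $j$ large, then a tree for the $j$ doublings, and finally $\eta$ small. $\square$

Call a function $f:(0,\infty)^k\to(0,\infty)$ *available* if
$$
(Z_1,\dots,Z_k)\mapsto\langle f(\nu(Z_1),\dots,\nu(Z_k))\rangle_\Lambda
$$
is realizable for every $\Lambda>0$. Available functions include the constants and are closed under substitution and locally uniform limits.

**Corollary 4.A.** *For every $\sigma\ge0$, the following function is available:*
$$
f_\sigma(\nu_0,\nu_1)=\frac{\nu_0+\nu_1}{8\,(1+\sigma(\nu_0-\nu_1)^2)} . \tag{10}
$$

*Proof.* Let $\sigma>0$. Reset both inputs to variance $\Lambda_0=16\sigma$ by Proposition 4.1, and average their moments. The result has
$$
M=\frac{\Lambda_0(\nu_0+\nu_1)}4,\qquad U=\Lambda_0+\frac{\Lambda_0^2(\nu_0-\nu_1)^2}{16}.
$$
One more reset gives (10). For $\sigma=0$, pass to the limit. $\square$

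The quadratic term in (10) is the variance of the conditional mean across unhedgeable news, which is the term responsible for time inconsistency. Proposition 4.1 lets us give it an arbitrarily large weight.

We encode *false* and *true* by the compact sets
$$
\mathcal K_i=\{Z:\nu(Z)\in I_i,\ \tfrac12\le U\le2\},\qquad I_0=[1-2^{-20},1+2^{-20}],\quad I_1=[1+2^{-8},1+2^{-6}].
$$

**Proposition 4.2.** *There are $\eta>0$ and a tree with two variables whose $\eta$-evaluations at inputs in $\mathcal K_0\cup\mathcal K_1$ are all well defined and compute NOR. That is, the root value lies in $\mathcal K_1$ if both inputs lie in $\mathcal K_0$, and in $\mathcal K_0$ otherwise.*

*Proof.* Let $\sigma=2^{40}$ and $u=f_0(\nu_0,\nu_1)=(\nu_0+\nu_1)/8$. The function
$$
\Psi(\nu_0,\nu_1)=f_0\big(f_\sigma(u,\tfrac14),8\big)=1+\frac{u+\frac14}{64\,(1+\sigma(u-\frac14)^2)}
$$
is available.

If $\nu_0,\nu_1\in I_0$, then $|u-\frac14|\le2^{-22}$, so $0.007<\Psi-1<0.008$. If at least one input lies in $I_1$, then $u-\frac14\ge2^{-12}$, so $0<\Psi-1\le2^{-22}$. In both cases $\langle\Psi\rangle_1$ ranges over a compact subset of the interior of the required set. A sufficiently accurate realization therefore works. $\square$

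The outputs of this gate satisfy the same constraints as its inputs. Copies of it can therefore be composed to any depth with the same $\eta$.

### 4.2. High-Dimensionality Effects on the Time-Consistent Strategies

A quantified Boolean formula is a statement $Q_1z_1\cdots Q_dz_d\,G(z)$, where $d\ge1$, each $Q_i$ is $\exists$ or $\forall$, and $G:\{0,1\}^d\to\{0,1\}$.

**Theorem 4.1.** *There are absolute constants $p_0,J,C_0,C_1$ and, for every even $p\ge p_0$, a set $\mathcal B_p\subset(2p,3p)$ with at most $J$ elements and diameter at most $C_0$, such that the following holds. For every quantified Boolean formula in $d$ variables and every even $n\ge C_1d$, there is a function $b:\{\pm1\}^n\to\mathcal B_p$ with these properties.*

1. *The market (1) has exactly one time-consistent GMV strategy in the regular class of Definition 2.1.*
2. *Its initial weight in the first asset is at least $1/2$ if the formula is true, and at most $-1/2$ if it is false.*
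3. *The element $b(\xi)$ of $\mathcal B_p$ is identified in time polynomial in $n$, using at most one value $G(z(\xi))$. The partial map $z(\xi)$ does not depend on $G$, and $\mathbb P(z(\xi)=z)\le2^{-d}$ for every $z$.*

By (1), each drift in these markets is within $C_0/p$ of a deterministic function of time.

*Proof.* *Step 1: the formula.* Use the constants $\langle1\rangle_1$ for false and $\langle1+2^{-7}\rangle_1$ for true. They lie in the interiors of $\mathcal K_0$ and $\mathcal K_1$. NOT is NOR with a false input, OR is NOT applied to NOR, and AND is NOR applied to two NOTs. Each of these gates uses each variable once.

Take the complete binary tree of depth $d$. Put an OR or an AND gate at its $i$th level according as $Q_i$ is $\exists$ or $\forall$, and put the constant for $G(z)$ at leaf $z$. By Proposition 4.2, for an absolute $\eta>0$, every $\eta$-evaluation is well defined. Its root value $Z$ lies in $\mathcal K_1$ if the formula is true and in $\mathcal K_0$ otherwise.

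*Step 2: the initial portfolio.* Put $\bar\nu=f_\sigma(\nu(Z),1)$ with $\sigma=2^{40}$. Then $\bar\nu$ stays in a fixed compact subset of $(0,\infty)$. Moreover $\bar\nu\le2^{-25}$ if the formula is true, and $\bar\nu\ge1/9$ if it is false.

Add a new odd root. Its first child is the constant $\langle2^{-14}\rangle_\Lambda$, and its second child is a tree realizing $\langle\bar\nu\rangle_\Lambda$. Any pair whose coordinates are within one percent of these two points is opposed. It has $M_0/M_1>1000$ in the true case and $M_1/M_0>1000$ in the false case.

The first period has length one. By (6), (9) and Proposition 3.4(3), we may choose $\Lambda$ large, then the realization accurate, and then $\eta$ small, so that
$$
\Big|w(0,0)-\sqrt{\frac2\pi}\,\frac{M_0-M_1}{M_0+M_1}\Big|<0.005 .
$$
Hence $w(0,0)>0.79$ in the true case and $w(0,0)<-0.79$ in the false case. The weight of the first asset is $1/p+w(0,0)/\sqrt2$, which gives the bounds in part 2 once $p\ge20$. All choices so far are independent of the formula.

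*Step 3: the constants.* The constants used so far belong to a fixed finite subset of $\mathcal D$. Choose $H_*>0$ below all their $H$-coordinates. For such a constant, $V=N-M^2-H_*M$ is positive. Take $\theta=2^{-j}$ so small that the two numbers
$$
M-\sqrt{V\theta/(1-\theta)},\qquad M+\sqrt{V(1-\theta)/\theta}
$$
are positive. With weights $1-\theta$ and $\theta$, they have mean $M$ and variance $V$.

On the line $H=H_*$ we have $N=M^2+H_*M$. So the moments $(M,N)$ of our constant are the average, with these weights, of the moments of two points on that line. A tree of $j$ even nodes forms this average.

Replace every constant in this way, and decrease $\eta$ accordingly. All leaves now belong to a fixed finite set $Z^1,\dots,Z^J$ on the line $H=H_*$. The depth of the tree is at most $C_1d/2$ for an absolute $C_1$.

*Step 4: the market.* Let $r_j$ be the value of $H/R$ at $Z^j$. Let $\mathcal B_p=\{b_1,\dots,b_J\}$ be given by Proposition 3.2. Define $b(\xi)=b_j$ if the path selected by $\xi$ ends at a leaf labelled $Z^j$.

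After a leaf is reached, all later signals are ignored. By Proposition 3.1, the value at the leaf is the time-2 value from (5), with $N$ multiplied by a factor in $[1,e^{2a}]$. Rescale all values of $Z$ by $\pi pH_*/2$, which does not change the strategy before time 2. By Proposition 3.2, the rescaled leaf values converge to their labels as $p\to\infty$, uniformly in the tree and in $n$.

Thus, for $p$ above an absolute $p_0$, backward induction in this market is an $\eta$-evaluation of our tree. Parts 1 and 2 follow from Proposition 3.1(1) and Steps 1 and 2.

To find $b(\xi)$, follow the selected path, keeping track of the position in the current gate and of the variables assigned so far. The function $G$ is needed only if the path reaches one of the $2^d$ Boolean leaves, and this defines $z(\xi)$. Each of these leaves has depth at least $d$. This proves part 3. $\square$

**Corollary 4.1.** *Fix an even $p\ge p_0$. Consider the markets (1) with $b$ taking values in $\mathcal B_p$ that have a unique regular time-consistent GMV strategy, whose initial weight in the first asset has absolute value at least $1/2$. Let $n\ge C_1$ be even and put $d=\lfloor n/C_1\rfloor$.*

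1. *Given a Boolean circuit for $b$, deciding the sign of that weight is PSPACE-hard.*
2. *Any randomized algorithm that accesses $b$ by evaluations, and finds the sign with probability at least $2/3$ in each such market, makes at least $2^d/3$ evaluations in the worst case.*
3. *There are two such markets with opposite signs whose drifts agree outside an event of probability at most $2^{-d}$, and differ by at most $C_0/p$ on it. Any rule that finds the sign with probability at least $2/3$ in both, from independent histories of prices and news, needs at least $2^d/3$ histories.*

*Proof.* Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Theorem 4.1 is a polynomial-time reduction from that problem, which gives part 1.

For the other parts, let all quantifiers be existential, and compare $G\equiv0$ with $G=1_{\{z\}}$. The two markets have opposite signs and differ only on $\{z(\xi)=z\}$.

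Choose $z$ uniformly at random. An algorithm that makes $m$ evaluations in the first market meets this set with probability at most $m2^{-d}$. Unless it does, it behaves identically in the second market. Hence $m2^{-d}\ge1/3$.

For fixed $z$, the laws of $m$ independent histories in the two markets have total variation distance at most $m2^{-d}$. This too must be at least $1/3$. $\square$

### 4.3. Link with Pre-Commitment Strategies

The pre-commitment GMV strategy minimizes $\operatorname{Var}(X(T))$ over all adapted $v$ with $\mathbf 1^\top v=0$ and $\mathbb E\int_0^T|v|^2dt<\infty$, starting from $X(0)=1$. The next result shows that the markets above are easy for this investor.

Its ingredients are standard: the opportunity process (Lim and Zhou, 2002; Černý and Kallsen, 2007) and Monte Carlo summation of a Neumann series (Forsythe and Leibler, 1950). See Zhang and Jaillet (2025) for sampling methods in general convex multistage problems.

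**Proposition 4.3.** *Let $p\ge p_0$ be even, and let $b$ be any function with values in $\mathcal B_p$.*

1. *For $\varepsilon\in(0,\frac12)$, a randomized algorithm finds the initial pre-commitment weights to within $\varepsilon+e^{-p}$, with probability at least $2/3$, from $n^{C\log(1/\varepsilon)}$ evaluations of $b$. Here $C$ is an absolute constant.*
2. *In the two markets of Corollary 4.1(3), these weights differ by at most $e^{-p}+o(1)$ as $n\to\infty$.*

### 4.4. Links with Myopic Strategies and with the Risk-Free Case

The myopic GMV portfolio in (1) is $\mathbf 1/p$, whatever $b$ is. The whole long-short position in Theorem 4.1 is therefore intertemporal hedging demand. It does not vanish as $p\to\infty$, although $a/b\to0$ and the random part of each drift tends to zero.

Now add a risk-free asset with zero interest rate to (1), and take any risk tolerance $\lambda$. The drifts vanish before time 2, so the hedge-neutral measure of Basak and Chabakauri (2010) leaves the law of $\xi$ unchanged. Their formula gives the initial time-consistent holdings
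$$
-\frac{\lambda}{2\sqrt{2\pi}}\big(\mathbb E[b\mid\xi_1=1]-\mathbb E[b\mid\xi_1=-1]\big)\,\mathbf e .
$$
Since $\mathcal B_p$ has diameter at most $C_0$, a sample of size $O(\varepsilon^{-2})$ estimates these holdings to within $\lambda\varepsilon$, uniformly in $n$ and $p$.

## 5. Conclusion

Without a risk-free asset, the time-consistent GMV problem is subject to a genuine curse of dimensionality in the number of state variables. Hedgeable news resets the conditional variance while passing on the mean-to-variance ratio. Unhedgeable news turns differences in that ratio into new variance. Together they let the investor's future selves evaluate any Boolean formula. As a result, the initial portfolio is PSPACE-hard to approximate and can depend on events of exponentially small probability, in markets where the myopic and pre-commitment portfolios are easy to approximate. Time consistency therefore gives no general protection against model error.

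These are worst-case statements. The constants are large and have not been optimized. The parameters are tuned so that $ab$ is near $\pi^2/4$, where the GMV investor accepts a small expected terminal wealth. Uniqueness is proved among regular proportional Markov strategies. It would be useful to identify conditions on the state variables under which the time-consistent portfolio can be computed efficiently.

## A. Proofs

For a function $f(t,y)$ on period $k$, put
$$
\|f\|_{\rm bmo}^2=\sup_{t,y}\mathbb E_{t,y}\int_t^{t_k}f(u,Y(u))^2du,\qquad [\![f]\!]=\sup|f|+\|f_y\|_{\rm bmo}.
$$
We use two facts from Kazamaki (1994, Theorems 2.3 and 3.6); see also the appendix of Hu and Tang (2016). The stochastic exponential of a continuous BMO martingale is a true martingale. The associated change of measure alters bmo norms by factors bounded in terms of the BMO norm of that martingale.

These facts give the following estimate. Let $f$ be bounded and $C^{1,2}$, with $f(t,Y(t))\to0$ as $t\uparrow t_k$. Suppose that $\mathcal Gf=\ell f_y+g$, where $\|\ell\|_{\rm bmo}\le K$ and $|g|\le\sum_ig_i\tilde g_i$. Then
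$$
[\![f]\!]\le C_K\sum_i\|g_i\|_{\rm bmo}\|\tilde g_i\|_{\rm bmo}. \tag{11}
$$
Indeed, remove the term $\ell f_y$ by a change of measure. The Cauchy–Schwarz inequality then bounds $\sup|f|$, and Itô's formula for $f^2$ bounds $\|f_y\|_{\rm bmo}$.

**Proof of Proposition 3.1.** In an even period, $M$ and $e^{at}N$ are bounded martingales along $Y$. This proves part 2 and shows that $M_y$ and $N_y$ have finite bmo norms.

In an odd period, (4) gives
$$
\mathcal G\Big(\frac1N\Big)=\frac{M^2M_y^2}{N^3}+\frac aN,\qquad \mathcal GN=\frac{N_y^2-M^2M_y^2}{N}-aN. \tag{12}
$$
Apply Itô's formula, with localization, to these two identities in turn. It follows that $\|M_y\|_{\rm bmo}$ and $\|N_y\|_{\rm bmo}$ are bounded in terms of the upper and lower bounds of $M$ and $N$ alone. Hence $\|w\|_{\rm bmo}<\infty$, and $M$ is a bounded martingale under an equivalent measure.

If $Z_0=Z_1$, this makes $M$ constant. Then $e^{-at}/N$ is a bounded martingale by (12), which proves part 3.

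For part 1, take a time-consistent strategy. The martingales $MX$ and $NX^2$ are continuous, and wealth started from a positive value is continuous and positive. So the moments match at the dates $t_k$ and form a family of solutions.

Conversely, take a family of solutions and define $h$ by (3). By (4) and (5), $MX$ and $NX^2$ are local martingales. By the bmo bounds, they are multiples of stochastic exponentials of BMO martingales, and hence true martingales. So $M$ and $N$ are the moments of $h$, and Proposition 2.1 applies. $\square$

**Proof of Proposition 3.2.** Write $b=\beta p$, and separate variables in (5) with $z=pr$. Then $r(1)=\bar r$ exactly when
$$
F(\bar r,\beta):=\int_0^{p\bar r}\frac{dz}{(1-z/p)(1+\beta z^2)}=1 .
$$
Let $\bar r$ range over a compact subinterval of $(0,1)$ containing all the $r_j$, and let $\beta\in[2,3]$. Then $F\to\pi/(2\sqrt\beta)$ uniformly as $p\to\infty$. Since $F$ decreases in $\beta$, for large $p$ there is a unique root $\beta(\bar r)\in(2,3)$, and it tends to $\pi^2/4$.

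Moreover,
$$
\partial_{\bar r}F=O(1/p),\qquad -\partial_\beta F\ge\int_0^1\frac{z^2\,dz}{(1+3z^2)^2}.
$$
Thus $p\beta(\bar r)$ is Lipschitz in $\bar r$, uniformly in $p$. This gives $C_0$.

Differentiation shows that $M=e^{a\tau}(1-r)(1+br^2/a)^{-1/2}$ solves (5). Since $H=Mr/(1-r)$, at $\tau=1$ we have $H/R=\bar r$ and
$$
pH=\frac{e^ap\bar r}{\sqrt{1+\beta p^2\bar r^2}}\to\frac2\pi .\qquad\square
$$

**Proof of Proposition 3.3.** By symmetry, assume $M_0<M_1$ and $H_0>H_1$.

*Step 1: the curve.* For $W_0<0$, solve
$$
\frac{dH}{dM}=\frac W{M^2},\qquad \frac{dW}{dM}=\frac{2W}{M+H},\qquad (H,W)(M_0)=(H_0,W_0).
$$
For $M\ge M_0$, and as long as $H\ge0$,
$$
\frac{|W_0|}{(M_0+H_0)^2}\le-\frac{dH}{dM}\le\frac{|W_0|}{M_0^2}.
$$
So $H$ crosses $H_1$ at a point that depends continuously on $W_0$. This point tends to $M_0$ as $W_0\to-\infty$ and to infinity as $W_0\to0$. Choose $W_0$ so that it equals $M_1$.

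The solution continues to the right until $H=0$. It continues to the left on all of $(0,M_0]$, where $|W|\le|W_0|$. Along the full curve, $H/M$ decreases strictly from $\infty$ to $0$.

Parametrize the curve by $ds/dM=W/(\kappa M^2R^2)$, with $s(M_0)=0$ and with $\kappa<0$ chosen so that $s(M_1)=1$. Then $H'=\kappa R^2$, and logarithmic differentiation gives
$$
M''=2M'\Big(\frac{M'}M+\frac{H'}R\Big),\qquad H''=\frac{2H'R'}R. \tag{13}
$$
This proves (8).

The curve $\gamma$ is defined on an open interval $I\supset[0,1]$ and meets every ray of $\mathcal D$ exactly once, transversally. Hence $(\varphi,\psi)\mapsto e^\varphi\gamma(\psi)$ is a diffeomorphism from $\mathbb R\times I$ onto $\mathcal D$.

For data in a compact set of opposed pairs, the slope bounds above keep $W_0$, and hence $\kappa$, in compact subsets of $(-\infty,0)$. By smooth dependence on initial values, all constants below are uniform over that set.

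*Step 2: triangular coordinates.* Substitute $Z=e^\varphi\gamma(\psi)$ into (6). The factor $e^\varphi$ cancels by homogeneity, and the terms in $\psi_y^2$ cancel by (13). Resolving the remaining terms in the basis $\gamma,\gamma'$ gives
$$
\mathcal G\varphi=\ell_1\varphi_y-ac_1(\psi),\qquad \mathcal G\psi=\ell_2\varphi_y-ac_2(\psi),\qquad \ell_i=\alpha_i(\psi)\varphi_y+\beta_i(\psi)\psi_y, \tag{14}
$$
with smooth functions $\alpha_i,\beta_i,c_i$. The terminal data are $\varphi=0$ and $\psi=1_{\{y>0\}}$.

Put $\tau=t_k-t$ and $q=\Phi(y/\sqrt\tau)$, where $\Phi$ is the standard normal distribution function. For $a=0$, the pair $(0,q)$ solves (14).

*Step 3: existence.* On continuous functions with continuous $y$-derivative, use the norm
$$
\|f\|_*=\sup\big(|f|/\tau+|f_y|/\sqrt\tau\big).
$$
Let $\ell$ be smooth with $|\ell|\le K/\sqrt\tau$, and let $g$ be bounded and continuous. Then $\mathcal Gf=\ell f_y+g$ has a unique strong solution with finite norm, and
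$$
\|f\|_*\le C_K\sup|g|. \tag{15}
$$
To see this, solve the equation with zero data at $\tau=\epsilon$. The maximum principle gives $|f|\le\tau\sup|g|$. After parabolic rescaling of $[\tau/2,\tau]\times[y-\sqrt\tau,y+\sqrt\tau]$, the drift is bounded by $\sqrt2K$. Interior Sobolev estimates (Ladyzhenskaya et al., 1968, Chapter IV) then give the gradient bound. Let $\epsilon\to0$. Uniqueness follows from the maximum principle.

Write $\psi=q+\chi$ and $\ell_i^0=\beta_i(q)q_y$. Given $(\varphi,\chi)$, put
$$
g_i=(\ell_i-\ell_i^0)\varphi_y-ac_i(q+\chi),
$$
and define $(\hat\varphi,\hat\chi)$ by solving, in this order,
$$
\mathcal G\hat\varphi=\ell_1^0\hat\varphi_y+g_1,\qquad \mathcal G\hat\chi=\ell_2^0\hat\varphi_y+g_2 .
$$
Since $q_y\le\tau^{-1/2}$, for small $\|\varphi\|_*+\|\chi\|_*$ we have
$$
|\ell_i-\ell_i^0|\le C(\|\varphi\|_*+\|\chi\|_*),\qquad |\ell_2^0\hat\varphi_y|\le C\|\hat\varphi\|_* .
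$$
Consider the ball $\|\varphi\|_*+\|\chi\|_*\le K_1a$. By (15), its image has norm at most $C(a+K_1^2a^2)$, and the map has Lipschitz constant at most $C(1+K_1)a$ on it. For $K_1$ large and then $a$ small, the map is a contraction of the ball.

The fixed point has locally Hölder gradients by the interior estimates, so it is $C^{1,2}$ by Schauder theory. It takes the required terminal values because $Y(t_k-)\ne0$ almost surely. At $\tau=\Delta$ and $y=0$ we have $q=\frac12$ and $q_y=(2\pi\Delta)^{-1/2}$, which gives (9).

*Step 4: uniqueness.* Let $\tilde Z$ be any solution. Its gradient has finite bmo norm by (12). Change measure separately in the two equations of (6). The first gives $M_0\le\tilde M\le M_1$. The second represents $\tilde H$ as the conditional expectation of its terminal value plus $\int a\tilde R\,dt$. By Gronwall's inequality,
$$
H_1\le\tilde H\le e^a(H_0+M_1).
$$
So all solutions take values in one compact subset of $\mathcal D$. By (12) again, their gradients have uniformly bounded bmo norms.

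Let $(\tilde\varphi,\tilde\psi)$ be the coordinates of $\tilde Z$, and let $\delta$ denote the difference from the solution of Step 3. Then
$$
\mathcal G\,\delta\varphi=\tilde\ell_1\,\delta\varphi_y+\varphi_y\,\delta\ell_1-a\,\delta c_1,\qquad
\mathcal G\,\delta\psi=\tilde\ell_2\,\delta\varphi_y+\varphi_y\,\delta\ell_2-a\,\delta c_2 .
$$
Here $|\varphi_y|\le Ca$, $|\delta c_i|\le C|\delta\psi|$, and
$$
|\delta\ell_i|\le C\big(|\delta\varphi_y|+|\delta\psi_y|+|\delta\psi|(|\varphi_y|+|\psi_y|)\big).
$$
Put $E=[\![\delta\varphi]\!]+[\![\delta\psi]\!]$, which is finite. Estimate (11) with $\ell=\tilde\ell_1$ gives $[\![\delta\varphi]\!]\le CaE$. Estimate (11) with $\ell=0$ then gives $[\![\delta\psi]\!]\le C[\![\delta\varphi]\!]+CaE$. Hence $E\le CaE$, and $E=0$ for small $a$. $\square$

**Proof of Proposition 3.4.** By (8),
$$
\kappa=\frac{H_1-H_0}{\int_0^1R^2ds},\qquad \frac{A'(s)}{A'(0)}=\exp\Big(2\int_0^s\frac{H'}R\Big). \tag{16}
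$$
Since $H$ is monotone and $R\ge H$, the ratio $A'(s)/(A_1-A_0)$ lies between two positive constants.

*Part 1.* Here $A_1\to0$, so $c(1-s)\le A(s)\le A_1+C(1-s)$. Hence $\int R^2\ge\int A^{-2}\to\infty$, and $\kappa\to0$. For fixed $\epsilon>0$, $R$ is bounded on $[0,1-\epsilon]$, so $H-H_0\to0$ uniformly there. Moreover,
$$
\int_0^1\frac{|H'|}R\le\int_0^1A|H'|\le o(1)+(A_1+C\epsilon)H_0 .
$$
As $\epsilon$ is arbitrary, the left side tends to zero. By (16), $A'(s)/A'(0)\to1$ uniformly. Therefore $A(\frac12)-A_0/2\to0$.

*Part 2.* Here $A_1\to\infty$ and $A(s)\ge csA_1$. So $M(s)\to0$ for every $s>0$, and $M\le M_0$. The constant $\kappa$ stays between two positive constants. Since $(1/H)'=-\kappa(1+M/H)^2$, the function $1/H$ is affine up to a uniform $o(1)$. This is the first limit.

By bounded convergence, uniformly in $s$,
$$
\frac{A'(s)}{A'(0)}=\frac{H(s)^2}{H_0^2}+o(1),\qquad \int_0^sH^2=\frac{H(s)-H_0}\kappa+o(1).
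$$
Consequently
$$
\frac{A(\frac12)}{A_1}=\frac{H(\frac12)-H_0}{H_1-H_0}+o(1)=\frac{H_0}{H_0+H_1}+o(1),
$$
which is the second limit.

*Part 3.* The ratio $\max R/\min R$ is bounded, so $H'$ is bounded by (16). Hence $H'/R\to0$ uniformly, and $A'=(A_1-A_0)(1+o(1))$ uniformly. At $s=\frac12$,
$$
-\frac{M'}M=\frac{A'}A=\frac{2(A_1-A_0)}{A_0+A_1}+o(1)=\frac{2(M_0-M_1)}{M_0+M_1}+o(1).\qquad\square
$$

**Proof of Proposition 4.3.** *Step 1: the optimal strategy.* Put $\tau=T-t$, and define a continuous positive process $L$ backwards in time. In the final period let $L=e^{-b\tau}$. Let $L$ be a martingale in even periods, and let $1/L$ be a martingale in odd periods. Then $L$ is bounded and bounded away from zero, and
$$
\mathcal GL=|\vartheta|^2L,\qquad \vartheta=\mu+1_{\rm odd}\,\mathbf e\,L_y/L .
$$
For a target $\zeta\in\mathbb R$, put $D=X-\zeta e^{-a\tau}$. Itô's formula for $e^{a\tau}LD^2$ gives
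$$
\mathbb E(X(T)-\zeta)^2=e^{3a}L(0)(1-\zeta e^{-3a})^2+\zeta^2\rho+\mathbb E\int_0^Te^{a\tau}L\,|v+D\vartheta|^2dt,
$$
where $\rho=\mathbb E\int_0^Tae^{-a\tau}L\,dt$.

The feedback $v=-D\vartheta$ is admissible. Indeed, the localized identity bounds the second moments of the stopped wealth uniformly. Wealth is a local martingale on $[0,2]$, and $\vartheta$ is bounded on $[2,3]$.

Since $\operatorname{Var}X(T)=\min_\zeta\mathbb E(X(T)-\zeta)^2$, this feedback is the pre-commitment GMV strategy when
$$
\zeta=\frac{L(0)}{L(0)e^{-3a}+\rho}.
$$
We have $L(0)\le e^{-2p}$, and the final period alone contributes at least $1/(8p^2)$ to $\rho$. Thus $0\le\zeta\le e^{-p}$ for $p\ge20$.

Let $L_\pm$ be the value of $L(1)$ on $\{\xi_1=\pm1\}$. Differentiating the martingale $1/L$ in the first period gives
$$
v(0)=(1-\zeta e^{-3a})\sqrt{\frac2\pi}\,\frac{L_--L_+}{L_-+L_+}\,\mathbf e. \tag{17}
$$

*Step 2: a series for $L_\pm$.* Condition on $\xi_1$. Let $\Pi$ be the orthogonal projection onto the span of the functions $f(\xi_1,\dots,\xi_{k-1})\xi_k$ with $k\ge3$ odd. At the dates $t_k$, $L$ is obtained by alternating arithmetic and harmonic means. Backward induction therefore gives
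$$
L_\pm=\min_{g=\Pi g}\mathbb E\big[e^{-b}(1+g)^2\mid\xi_1=\pm1\big].
$$
Let $\underline b=\min\mathcal B_p$ and $F=1-e^{\underline b-b}\in[0,1-e^{-C_0}]$. The normal equation is $g=\Pi F(1+g)$, and hence
$$
e^{\underline b}L_\pm=1-\sum_{j\ge0}\mathbb E\big[F(\Pi F)^j1\mid\xi_1=\pm1\big]. \tag{18}
$$
The left side is at least $e^{-C_0}$. The $j$th term has absolute value at most $(1-e^{-C_0})^{j+1}$. So $O(\log(1/\varepsilon))$ terms determine the ratio in (17) to within $\varepsilon/2$.

*Step 3: sampling.* With $\xi'$ an independent copy of $\xi$,
$$
\Pi f(\xi)=\sum_{k\ge3\text{ odd}}\xi_k\,\mathbb E'\big[\xi_k'\,f(\xi_1,\dots,\xi_{k-1},\xi'_k,\dots,\xi'_n)\big].
$$
To sample this without bias, choose $k$ uniformly, redraw the signals from $k$ onwards, and multiply by $\xi_k\xi_k'$ and by the number of possible indices. Repeating this $j$ times gives an unbiased estimator of the $j$th term of (18). The estimator is bounded by $n^j$ and uses $j+1$ evaluations of $b$. Chebyshev's inequality now proves part 1.

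Each evaluation point is uniform given $\xi_1$. In the two markets of Corollary 4.1(3), the $j$th terms therefore differ by at most $4(j+1)n^j2^{-d}$. This tends to zero for fixed $j$ as $n\to\infty$. The tails of (18) are uniformly small, so (17) proves part 2. $\square$

## References

Basak, S., G. Chabakauri. 2010. Dynamic Mean-Variance Asset Allocation. *The Review of Financial Studies*. **23**, 2970–3016.

Björk, T., M. Khapko, A. Murgoci. 2017. On Time-Inconsistent Stochastic Control in Continuous Time. *Finance and Stochastics*. **21**, 331–360.

Černý, A., J. Kallsen. 2007. On the Structure of General Mean-Variance Hedging Strategies. *The Annals of Probability*. **35**, 1479–1531.

Czichowsky, C. 2013. Time-Consistent Mean-Variance Portfolio Selection in Discrete and Continuous Time. *Finance and Stochastics*. **17**, 227–271.

Darling, R.W.R. 1995. Constructing Gamma-Martingales with Prescribed Limit, Using Backwards SDE. *The Annals of Probability*. **23**, 1234–1261.

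Dyer, M., L. Stougie. 2006. Computational Complexity of Stochastic Programming Problems. *Mathematical Programming*. **106**, 423–432.

Forsythe, G.E., R.A. Leibler. 1950. Matrix Inversion by a Monte Carlo Method. *Mathematical Tables and Other Aids to Computation*. **4**, 127–129.

Hu, Y., S. Tang. 2016. Multi-Dimensional Backward Stochastic Differential Equations of Diagonally Quadratic Generators. *Stochastic Processes and their Applications*. **126**, 1066–1086.

Kazamaki, N. 1994. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579. Springer.

Ladyzhenskaya, O.A., V.A. Solonnikov, N.N. Ural'tseva. 1968. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Lam, C.K., Y. Xu, G. Yin. 2019. Dynamic Portfolio Choice without Cash. *Quantitative Finance*. **19**, 313–326.

Li, D., W.L. Ng. 2000. Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation. *Mathematical Finance*. **10**, 387–406.

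Lim, A.E.B., X.Y. Zhou. 2002. Mean-Variance Portfolio Selection with Random Parameters in a Complete Market. *Mathematics of Operations Research*. **27**, 101–120.

Mannor, S., J.N. Tsitsiklis. 2011. Mean-Variance Optimization in Markov Decision Processes. arXiv:1104.5601.

Markowitz, H.M. 1952. Portfolio Selection. *The Journal of Finance*. **7**, 77–91.

Papadimitriou, C.H. 1985. Games Against Nature. *Journal of Computer and System Sciences*. **31**, 288–301.

Pun, C.S. 2018. Time-Consistent Mean-Variance Portfolio Selection with Only Risky Assets. *Economic Modelling*. doi:10.1016/j.econmod.2018.07.002.

Stockmeyer, L.J., A.R. Meyer. 1973. Word Problems Requiring Exponential Time. *Proceedings of the Fifth ACM Symposium on Theory of Computing*, 1–9.

von Neumann, J. 1956. Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components. In *Automata Studies*, 43–98. Princeton University Press.

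Wang, T. 2018. Mean-Variance Portfolio Selection and Variance Hedging with Random Coefficients: Closed-Loop Equilibrium Strategy. arXiv:1802.01075.

Wu, C.-H. 2026. Feedback Cycles in Exploratory Equilibria. arXiv:2607.18128.

Xing, H., G. Žitković. 2018. A Class of Globally Solvable Markovian Quadratic BSDE Systems and Applications. *The Annals of Probability*. **46**, 491–550.

Yao, H., Z. Li, S. Chen. 2014. Continuous-Time Mean-Variance Portfolio Selection with Only Risky Assets. *Economic Modelling*. **36**, 244–251.

Zhang, J., P. Jaillet. 2025. Efficient Online Mirror Descent Stochastic Approximation for Multi-Stage Stochastic Programming. arXiv:2506.15392.

Zhou, X.Y., D. Li. 2000. Continuous-Time Mean-Variance Portfolio Selection: A Stochastic LQ Framework. *Applied Mathematics & Optimization*. **42**, 19–33.
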